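# A Sharp Threshold for Dynamic Spectrum Access with Imperfect Sensing under a Network-Wide Collision Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $M\ge2$ distributed secondary users who share $N>M$ channels with unknown idle probabilities. Each user observes only its own noisy sensing results and acknowledgements. Liu and Zhao obtained logarithmic system regret when the probability of colliding with the primary system is capped for each user separately. We ask whether the same cap can be met by the network as a whole, in every slot and for almost every history. For conditionally independent sensing errors and a nominal false alarm probability of at most $1/2$, the answer is governed by an explicit threshold $\theta^*$ that depends only on the detector and the cap. Assume that the set of the $M$ best channels is unique. If no idle probability exceeds $\theta^*$, every policy that meets the cap has linear regret under some relabeling of the channels. If the $M$ largest all exceed $\theta^*$, a single policy meets the cap with logarithmic regret. When they exceed $\theta^*$ by order $\eta$ and the other channels stay fixed below it, the best coefficient of $\log T$, in the worst case over relabelings, has order $\eta^{-2}$. For a known finite family of traffic models, we show that the optimal regret is either at most logarithmic or linear, and give an exact criterion.**

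***Index Terms*—Dynamic spectrum access, imperfect sensing, collision constraint, decentralized multi-armed bandit, system regret, zero-error coordination.**

## I. Introduction

In dynamic spectrum access (DSA), secondary users look for channels that a primary system leaves idle. A user who mistakes a busy channel for an idle one collides with the primary system, so the miss detection probability is capped at a level $\zeta$. Liu and Zhao [1] let every user operate at this cap. They showed that distributed users can then learn and share the best channels with regret logarithmic in time.

The primary system, however, is exposed to all users at once. Users who are still learning sometimes choose the same channel. Two such users with independent sensing errors hit a busy channel with probability $2\zeta-\zeta^2>\zeta$. This paper determines how far the guarantee of [1] can be strengthened to a cap on the whole network. We call a policy *safe* if, with probability one, the users' actions in every slot expose each channel to a total collision probability of at most $\zeta$.

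### A. Certain Exclusion from Uncertain Observations

Safety is easy to obtain by dividing the cap among the users. This raises every false alarm probability and costs a constant fraction of the throughput. For sublinear regret, a user must usually spend nearly the whole cap on its channel. It must then be *certain* that no other user is doing the same there.

Such certainty seems unavailable. A failed transmission may be due to the primary system. An acknowledgement (ACK) does not show that the user was alone, since a competitor may have had a false alarm.

One inference is nevertheless exact: if a user receives an ACK, nobody else transmitted on that channel in that slot. Over $r$ slots on a common channel, the ACKs of one user and the transmissions of another therefore total at most $r$. Suppose each user must meet a quota, and the quotas sum to more than $r$. Then at most one user can succeed. This is useful if the channel is idle often enough for either user, when alone, to meet its quota. We show that this counting argument gives exactly the right threshold, among all policies and for every number of users.

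### B. Main Results

Let $\beta(\delta)$ be the probability of recognizing an idle channel when the miss detection probability is $\delta$. If one user operates at $\delta$, a second user on the same channel can operate at no more than $\bar\delta=(\zeta-\delta)/(1-\delta)$. Define

$$\theta^*=\min_{0\le\delta\le\zeta}\ \frac{1-\bar\delta}{\beta(\delta)+\beta(\bar\delta)-\bar\delta}.\tag{1}$$

We prove the following for the model of Sec. II, assuming a positive gap $\Delta$ between the $M$th and $(M+1)$th best channels.

1. If all idle probabilities are at most $\theta^*$, every safe policy has linear regret under one of $M+1$ relabelings of the channels (Theorem 1). This holds even with shared randomness, deliberate collisions, and knowledge of the $M+1$ candidates.
2. If $\theta^*<1$ and all idle probabilities are at most $\theta^*+\eta$ for small $\eta$, the regret summed over these relabelings is asymptotically at least of order $\Delta\eta^{-2}\log T$ (Theorem 2).
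3. If the $M$ best idle probabilities are at least $\theta^*+\eta$, a safe policy that knows neither $\eta$ nor $\Delta$ has asymptotic regret $O((\Delta^{-2}+\eta^{-2})\log T)$ (Theorem 3). It also keeps each transmitter and receiver synchronized, as required in [1].
4. For a known finite family of models, whose channels may lie on either side of $\theta^*$, a combinatorial criterion decides between $O(\log T)$ and linear regret (Theorem 4).

### C. Related Work

Logarithmic regret is optimal in the centralized multi-armed bandit (MAB) [2], [3]. It is attainable by distributed users under perfect sensing [4] and under imperfect sensing with a per-user cap [1]. The per-slot collision constraint, with the detector's operating point as a decision variable, appears in the single-user work of Chen, Zhao, and Swami [5].

Later work obtained logarithmic regret when players see only their rewards [6]–[8], in part by signaling through collisions. These policies tolerate a small probability that the players disagree. Bubeck, Budzinski, and Sellke [9], [10] avoid all collisions with high probability. Liu and Sellke [11] characterize the gap-dependent regret tradeoffs when collisions give no feedback. Their lower bounds still allow polylogarithmic regret at any fixed gap. In contrast, Theorem 1 is linear at a fixed gap although signaling is allowed, and Theorem 3 achieves exclusion with zero error. Symmetry breaking among anonymous users over noisy channels is studied in [12]. Our users already have identities. To our knowledge, neither the threshold (1) nor the bounds on either side of it have appeared before.

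Several of our tools are borrowed. Splicing two executions into a third is the standard method for the coordinated attack problem [13]. The pigeonhole step in Theorem 1 is a discrete form of the obstruction in [9], [11]. Our coupling adapts the folklore proof that the $p$-biased measures of two cross-intersecting families sum to at most one for $p\le1/2$. The policy uses two-sided sequential tests in the spirit of Wald [14]. From [1] it takes the ideas of learning from detection outcomes and of updating the receiver through acknowledged control packets.

## II. Network Model

There are $N$ channels and $M$ users, with $2\le M<N$. The users have distinct identities, a common clock, and common channel indexes. The state $S_n(t)$ of channel $n$ in slot $t$ is $1$ (idle) with probability $\theta_n\in(0,1)$ and $0$ (busy) otherwise, independently across channels and slots. The vector $\Theta=(\theta_1,\dots,\theta_N)$ is unknown.

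The detector is described by a known function $\beta:[0,1]\to[0,1]$. It is continuous, concave, and strictly increasing, with $\beta(0)=0$, $\beta(1)=1$, and $\beta(\delta)>\delta$ on $(0,1)$. The test statistic $L_{m,n}(t)\in(0,1)$ of user $m$ on channel $n$ is normalized so that

$$\Pr\{L_{m,n}(t)\le\delta\mid\text{busy}\}=\delta,\qquad \Pr\{L_{m,n}(t)\le\delta\mid\text{idle}\}=\beta(\delta).$$

The statistics are independent given the channel states. We call the states and statistics together the *noise*, and write $P_\Theta$ for its law. Over finitely many slots, each $P_\Theta$ has the same null sets as the product of counting measure on the states and Lebesgue measure on the statistics. Thus "almost surely" does not depend on $\Theta$.

In slot $t$, user $m$ chooses a channel $a_m(t)$ and an operating point $\delta_m(t)\in[0,\zeta]$, where $0<\zeta<1$. It then observes its statistic on that channel, and transmits if the statistic is at most $\delta_m(t)$. Operating point $0$ means sensing in silence. The user receives an ACK exactly when it transmits, the channel is idle, and no other user transmits there. It observes nothing else. In particular, it does not decode the packets or ACKs of other users.

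A policy is *safe* if, almost surely,

$$1-\prod_{m:\,a_m(t)=n}\bigl(1-\delta_m(t)\bigr)\le\zeta\qquad\text{for all }n,t.\tag{2}$$

The left side is the probability, given the actions, that a busy channel $n$ is hit. For a lone user, (2) is the constraint of [1]. As in [1, footnote 5], we assume that the nominal false alarm probability $\epsilon=1-\beta(\zeta)$ is at most $1/2$.

The map $\delta\mapsto\bar\delta$ is a decreasing involution of $[0,\zeta]$ with fixed point $\delta_0=1-\sqrt{1-\zeta}$. We say that user $m$ *holds* channel $n$ in slot $t$ if $a_m(t)=n$ and $\delta_m(t)>\delta_0$. Under (2), two users never hold the same channel.

## III. A Constrained MAB Formulation and Lower Bounds

A policy $\pi$ specifies each user's actions as measurable functions of its past observations and of a shared random seed, independent of the noise. A receiver acts only on the seed and the packets it has received, and must be on its transmitter's channel whenever the transmitter transmits. Control packets earn no reward. The lower bounds hold even without these two restrictions.

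Let $\sigma$ order the channels so that $\theta_{\sigma(1)}\ge\dots\ge\theta_{\sigma(N)}$. Throughout, we assume $\Delta=\theta_{\sigma(M)}-\theta_{\sigma(M+1)}>0$. With $Y(t)$ the number of data packets delivered in slot $t$, the system regret is that of [1]:

$$R_T^\pi(\Theta)=T\beta(\zeta)\sum_{k=1}^M\theta_{\sigma(k)}-\mathbb E_\Theta\sum_{t=1}^TY(t).$$

A centralized scheduler that knows $\Theta$ attains this benchmark safely, and cannot exceed it. Indeed, with $p_m=\beta(\delta_m(t))$, the users on channel $n$ obtain an ACK with probability $\theta_n\sum_mp_m\prod_{l\ne m}(1-p_l)$. This is affine in each $p_m\in[0,\beta(\zeta)]$, so it is at most $\max_{k\ge1}\theta_n\beta(\zeta)k\epsilon^{k-1}=\theta_n\beta(\zeta)$.

Let $d(t)\ge0$ be the per-slot benchmark minus the expected number of ACKs given the actions in slot $t$. Then $R_T^\pi(\Theta)\ge\mathbb E_\Theta\sum_{t\le T}d(t)$. For any $u\in[0,\zeta)$, unless each of the $M$ best channels has a user operating above $u$, we have

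$$d(t)\ge(\beta(\zeta)-\beta(u))\Delta.\tag{3}$$

To see this, note that leaving one of these channels empty loses at least $\beta(\zeta)\Delta$. If none is empty, each has exactly one user, and a user operating at or below $u$ loses at least $(\beta(\zeta)-\beta(u))\theta_{\sigma(M)}$. We call a slot *wasteful* if one of the $M$ best channels is not held. In such a slot, (3) applies with $u=\delta_0$.

A user operating at $\delta$ on a channel with mean $\theta$ transmits with probability

$$f(\theta,\delta)=\theta\beta(\delta)+(1-\theta)\delta.$$

We call $\Theta$ and $\Theta'$ *confusable* if, for all $n$ and all $\delta\in[0,\zeta]$,

$$\theta_n\beta(\delta)+f(\theta'_n,\bar\delta)\le1\qquad\text{and}\qquad\theta'_n\beta(\bar\delta)+f(\theta_n,\delta)\le1.\tag{4}$$

This relation is symmetric, and the left sides are nondecreasing in $\theta_n$ and $\theta_n'$. By (1), both inequalities hold for all $\delta$ when $\theta_n=\theta_n'=\theta^*$. Hence any two vectors with all entries at most $\theta^*$ are confusable.

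For $w=1,\dots,M+1$, let $\Theta^w$ be $\Theta$ with entries $\sigma(w)$ and $\sigma(M+1)$ exchanged. Its $M$ best channels are $\sigma(1),\dots,\sigma(M+1)$ with $\sigma(w)$ omitted.

*Theorem 1:* If $\theta_{\sigma(1)}\le\theta^*$, then for every safe policy $\pi$ and every $T$,

$$\sum_{w=1}^{M+1}R_T^\pi(\Theta^w)\ \ge\ \frac{(\beta(\zeta)-\beta(\delta_0))\,\Delta}{(4M)^M}\;T.$$

*Proof:* Almost every value of the seed gives a safe deterministic policy, so it suffices to treat such policies. Fix a slot $t$, and let $H_{i,n}$ be the event that user $i$ holds channel $n$ in slot $t$. The key lemma says that a claim made under one model blocks the other users under a different model.

*Lemma 1:* Fix a safe deterministic policy and a slot $t$. For all users $i\ne j$ and channels $n$, there are events $B_{i,j,n}$, determined by the noise before slot $t$ and not depending on the model, with the following properties.

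(a) Almost surely on $B_{i,j,n}$, user $j$ does not hold channel $n$ in slot $t$.

(b) Under every model, any intersection of these events has probability at least the product of their probabilities.

(c) If $\Theta$ and $\Theta'$ are confusable, then $P_{\Theta'}(B_{i,j,n})\ge P_\Theta(H_{i,n})$.

*Proof:* See Appendix A. ∎

Let $p=1/(4M)$. Call user $i$ a *claimant* of channel $n$ if $P_{\Theta^w}(H_{i,n})\ge p$ for some $w$. Consider the channels $\sigma(1),\dots,\sigma(M+1)$.

*Case 1: One of them, say $n$, has two claimants.* For every user $j$, choose a claimant $i(j)\ne j$. Take $w$ such that $n$ is among the $M$ best channels of $\Theta^w$. The $M+1$ models are confusable with each other and with themselves, so Lemma 1 gives

$$P_{\Theta^w}\{\text{nobody holds }n\}\ \ge\ \prod_{j=1}^MP_{\Theta^w}(B_{i(j),j,n})\ \ge\ p^M.\tag{5}$$

*Case 2: Each has at most one claimant.* Define the *owner* of a channel to be its claimant, or user 1 if it has none. Two of the $M+1$ channels have the same owner. Since $M+1\ge3$, both are among the $M$ best channels of some $\Theta^w$. If both are held, one is held by a user other than its owner. This has probability at most $2(M-1)p<1/2$, so the slot is wasteful with probability at least $1/2$.

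In both cases, slot $t$ is wasteful with probability at least $p^M$ under some $\Theta^w$. Applying (3) and summing over $t$ proves the theorem. ∎

The obstruction leaves a trace above the threshold.

*Theorem 2:* Suppose $\theta^*<1$. There are $c,\eta_0>0$, depending only on $M$, $\beta$, and $\zeta$, such that if $0<\eta\le\eta_0$ and $\theta_{\sigma(1)}\le\theta^*+\eta$, then every safe policy satisfies

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{w=1}^{M+1}R_T^\pi(\Theta^w)\ \ge\ \frac{c\,\Delta}{\eta^2}.$$

*Proof:* See Appendix B. ∎

## IV. A Safe Policy with Logarithmic Regret

In this section we assume $\theta^*<1$ and construct the Certified Channel Leasing (CCL) policy. It needs no shared randomness.

### A. The General Structure

Time is divided into epochs of lengths $T_k=2^{2^k}$, $k\ge1$. Each transmitter starts an epoch with a *target* channel. It announces the target to its receiver and then tries to obtain a certificate for it. A certified user may spend the whole cap on its target until the epoch ends. The next target is learned by silent sensing.

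Let $\delta^*$ attain the minimum in (1), and put $\alpha=\theta^*\beta(\delta^*)$. Then $f(\theta^*,\bar\delta^*)=1-\alpha$. We have $0<\delta^*<\zeta$, because at either endpoint $\theta^*\beta(\delta)+f(\theta^*,\bar\delta)\le\beta(\zeta)<1$. Consequently,

$$\gamma=\min\{\beta(\delta^*),\ \beta(\bar\delta^*)-\bar\delta^*\}>0.$$

The policy is given in Fig. 1.

> **The CCL Policy**
>
> The first target of user $m$ is channel $m$. In epoch $k$, let $\ell_k=\log T_k$ and $b_r=\sqrt{2r\ell_k}$. Steps 1 and 2 are cut off at the midpoint of the epoch. A user with no other instruction is silent.
>
> **1. Announcement.** For $\lceil2\ell_k/(\theta^*\beta(\zeta))\rceil$ rounds of $N$ slots, each transmitter-receiver pair cycles through all channels, with distinct offsets for distinct users. Each transmitter operates at $\zeta$ and sends the index of its target. A receiver that gets this index stays on the target from the end of this step to the end of the epoch. A user that gets an ACK starts Step 2 as a *contender*.
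>
> **2. Certification.** The following slots are allotted cyclically to the pairs of users $i<j$. In a slot of the pair $(i,j)$, user $i$, if a contender, operates at $\delta^*$ on its target. User $j$, if a contender, operates at $\bar\delta^*$ on its own target. Other contenders are silent. After the $r$th slot of this pair, the two users' scores are
> $$Z_{ij}(r)=\#\{\text{ACKs of }i\text{ in these }r\text{ slots}\}-\alpha r,$$
> $$Z_{ji}(r)=\#\{\text{transmissions of }j\text{ in these }r\text{ slots}\}-(1-\alpha)r.$$
> A contender $m$ *withdraws* for the epoch as soon as any of its scores satisfies $Z_{mm'}(r)\le-b_r$. It *beats* $m'$ when first $Z_{mm'}(r)\ge b_r$. It takes part in all its pairs until it withdraws or has beaten every other user. In the latter case it stops contending and is *certified*.
>
> **3. Access.** A certified user sends data on its target at operating point $\zeta$ in all remaining slots of the epoch, except those it spends in Step 4.
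>
> **4. Learning.** From the midpoint, each transmitter senses all channels silently in rounds. For each channel it counts the statistics that are at most $\zeta$. It stops after round $r$ if the $M$th largest count exceeds the $(M+1)$th by more than $2b_r$. The next target of user $m$ is then the $m$th smallest index among the $M$ channels with the largest counts. If the epoch ends first, the target is unchanged.

Fig. 1. The CCL policy.

### B. Synchronization and Safety

A transmitter uses its target only after an announcement has been acknowledged, so its receiver is on that channel. Each score is computed from the user's own observations.

*Lemma 2:* CCL satisfies (2) for every realization of the noise.

*Proof:* Users are on distinct channels in Step 1 and silent in Step 4. Consider the users that share a given target. Until one of them is certified, at most two are active in any slot, at $\delta^*$ and $\bar\delta^*$. This satisfies (2).

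Let $m$ be a first such user to be certified, and let $m'$ be another contender with the same target. Suppose $m$ beat $m'$ in the $r$th slot of their pair, and that $m'$ had not withdrawn earlier. Then both took part in all $r$ slots. In each slot, an ACK for the lower-indexed user excludes a transmission by the other. Therefore

$$Z_{mm'}(r)+Z_{m'm}(r)\le0.$$

Since $Z_{mm'}(r)\ge b_r$, user $m'$ withdraws at the end of that slot. Thus all other users with this target are silent from the time $m$ starts Step 3 to the end of the epoch. ∎

### C. Logarithmic Regret

*Theorem 3:* CCL is safe. There is a constant $C$, depending only on $M$, $N$, $\beta$, and $\zeta$, such that for every $\Theta$ with $\eta=\theta_{\sigma(M)}-\theta^*>0$,

$$\limsup_{T\to\infty}\frac{R_T^{\rm CCL}(\Theta)}{\log T}\le C\left(\frac1{\Delta^2}+\frac1{\eta^2}\right).$$

*Proof:* Safety is Lemma 2. Call a slot *ideal* if the users occupy the $M$ best channels, operate at $\zeta$, and use the slot for data. The regret is at most $M$ times the expected number of slots that are not ideal.

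By Hoeffding's inequality [15], a sum of $r$ independent Bernoulli variables differs from its mean by $b_r$ or more with probability at most $2T_k^{-4}$. Call a sequence of such variables *typical* if this happens for no $r\le T_k$. A sequence is atypical with probability at most $2T_k^{-3}$. We take $k$ large enough that Steps 1 and 2 together, and Step 4, fit in half an epoch with the durations found below.

*Learning.* The means $f(\theta_n,\zeta)$ are ordered as the $\theta_n$, with gap $(\beta(\zeta)-\zeta)\Delta$. If all $MN$ sequences in Step 4 are typical, every user selects the correct set and stops within

$$\left\lceil 32\,\ell_k\big/\bigl((\beta(\zeta)-\zeta)\Delta\bigr)^2\right\rceil$$

rounds. Since $T_k=T_{k-1}^2$, the targets in epoch $k$ are the $M$ best channels, one per user, except with probability $2MNT_k^{-3/2}$.

*Announcement.* Each round gives each user a slot alone on the best channel. A given user gets no ACK with probability at most $(1-\theta^*\beta(\zeta))^{2\ell_k/(\theta^*\beta(\zeta))}\le T_k^{-2}$.

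*Certification.* Suppose the targets are correct and all announcements succeed. Each contender is then alone on a channel with mean $\theta\ge\theta^*+\eta$. Its counts are partial sums of i.i.d. Bernoulli variables, with mean

$$\theta\beta(\delta^*)\ge\alpha+\gamma\eta\qquad\text{or}\qquad f(\theta,\bar\delta^*)\ge1-\alpha+\gamma\eta.$$

If these $M(M-1)$ sequences are typical, every score exceeds $\gamma\eta r-b_r$. Nobody withdraws, and everybody is certified within $\lceil8\ell_k/(\gamma\eta)^2\rceil$ slots per pair.

Hence, except with probability $O(T_k^{-3/2})$, epoch $k$ has $O((\Delta^{-2}+\eta^{-2})\ell_k)$ slots that are not ideal. The exceptional events contribute $O(\sum_kT_k^{-1/2})=O(1)$ in total, and the finitely many early epochs contribute a constant. If slot $T$ lies in epoch $K\ge2$, then $T>T_{K-1}$, so $\sum_{k\le K}\ell_k\le4\ell_{K-1}\le4\log T$. ∎

Theorems 1 and 3 locate the threshold.

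*Corollary 1:* Let $0\le a<1$. A safe policy with regret $o(T)$ for every $\Theta$ with $\Delta>0$ and $\theta_{\sigma(M)}>a$ exists if and only if $a\ge\theta^*$. In that case regret $O(\log T)$ is attainable.

Theorems 2 and 3 give the cost of approaching it.

*Corollary 2:* Let $\theta^*<1$. Fix $N-M$ channel means below $\theta^*$, and let the other $M$ lie in $[\theta^*+\eta/2,\theta^*+\eta]$. As $\eta\to0$,

$$\inf_{\pi\text{ safe}}\ \limsup_{T\to\infty}\ \max_w\frac{R_T^\pi(\Theta^w)}{\log T}$$

lies between two positive constant multiples of $\eta^{-2}$.

The coefficient in the centralized lower bound of [1, Lemma 1] stays bounded in this limit. Safety can therefore cost arbitrarily more than that bound, even where the regret remains logarithmic.

## V. Numerical Examples

Consider an energy detector that uses one complex sample, with Gaussian noise and a Gaussian primary signal. Then $\beta(\delta)=1-(1-\delta)^{1+\rm SNR}$. Evaluating (1) at $\zeta=0.1$ gives the following values.

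| SNR (linear) | False alarm probability $\epsilon$ | Threshold $\theta^*$ |
|---|---|---|
| 15 | 0.185 | 0.87 |
| 23 | 0.080 | 0.69 |
| 39 | 0.015 | 0.56 |

Take two users and SNR $=23$. CCL has logarithmic regret on every ordering of $(0.80,0.75,0.30)$. Every safe policy has linear regret on some ordering of $(0.65,0.60,0.30)$.

By (1), $\theta^*<1$ exactly when $\beta(\delta)+\beta(\bar\delta)>1$ for some $\delta$. For this detector, the AM-GM inequality shows that the maximum of this sum is $2-2\sqrt\epsilon$. Thus, when $1/4\le\epsilon\le1/2$, Theorem 1 applies however light the primary traffic is.

## VI. Extensions and Discussions

Theorems 1 and 3 do not cover models whose best channels lie on both sides of $\theta^*$. When $\Theta$ is known to lie in a finite family $\mathcal P$, such as all orderings of one vector, we can treat this case as well.

An *assignment rule* gives, for each $\Theta\in\mathcal P$, a bijection $\phi_\Theta$ from the users to the $M$ best channels of $\Theta$. We call it *consistent* if $\phi_\Theta(i)\ne\phi_{\Theta'}(j)$ whenever $i\ne j$ and $\Theta,\Theta'$ are confusable.

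*Theorem 4:* Let $\mathcal P$ be a finite family of models, each with $\Delta>0$. If a consistent rule exists, some safe policy has regret $O(\log T)$ on all of $\mathcal P$. Otherwise there is $c>0$ such that $\sum_{\Theta\in\mathcal P}R_T^\pi(\Theta)\ge cT$ for every safe $\pi$ and every $T$.

*Proof:* See Appendix C. ∎

CCL can also be made fair. Run $M$ separate copies on the residue classes of $t$ modulo $M$, with user identities shifted cyclically by $h$ in copy $h$. Safety is preserved. Each user plays every role once, so its expected reward is within $O(\log T)$ of a $1/M$ share of the benchmark, under the conditions of Theorem 3.

The lower bounds rely on two features of the model. First, (2) must hold for almost every history. They do not apply to a cap that is averaged over histories or may fail with small probability. Second, users cannot decode one another's packets, which would give them an error-free link. We have not optimized the dependence of the constants on $M$, $N$, or $\Delta$.

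## VII. Conclusion

We examined whether logarithmic regret in distributed spectrum access survives when the collision cap is imposed on the whole network for almost every history. It does when the $M$ best channels are idle with probability above $\theta^*$, with a coefficient that diverges quadratically as they approach $\theta^*$ together. When no channel is above $\theta^*$, a constant fraction of the throughput is lost under some labeling of the channels.

## Appendix A. Proof of Lemma 1

Let $\omega=(S,L)$ and $\omega'=(S',L')$ be realizations of the noise in slots $1,\dots,t-1$. For $s<t$, let $k$ and $\delta$ be the channel and operating point of user $i$ in slot $s$ under $\omega$. We say that $(\omega,\omega')$ *clashes* in slot $s$ if

$$L_{i,k}(s)\le\delta,\qquad L'_{j,k}(s)\le\bar\delta,\qquad S_k(s)+S'_k(s)\ge1.\tag{6}$$

Define $B_{i,j,n}$ as the set of $\omega'$ for which

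$$\{\omega\in H_{i,n}:\ (\omega,\omega')\text{ clashes in no slot}\}$$

is not null. This set is measurable by Fubini's theorem and does not depend on the model.

*Proof of (a).* Draw $\omega$ and $\omega'$ independently, and splice them into a third realization $\omega''$ as follows.

- User $i$ has its statistics from $\omega$, and user $j$ has its statistics from $\omega'$.
- All other statistics are independent and uniform on $(\zeta,1)$, so the other users never transmit.
- Channel $k$ is idle in slot $s$ exactly when $i$ gets an ACK there in that slot under $\omega$, or $j$ does under $\omega'$.

The array of statistics in $\omega''$ has a density, and there are finitely many arrays of states. Hence (2) holds under $\omega''$ through slot $t$, almost surely.

Suppose there is no clash. We show by induction on $s$ that, under $\omega''$, user $i$ observes what it does under $\omega$, and user $j$ observes what it does under $\omega'$. If this is true before slot $s$, both users take their original actions in slot $s$, see their original statistics, and make their original decisions to transmit. It remains to compare the ACKs.

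If the two users do not transmit on the same channel, the definition of the states reproduces their original ACKs. Suppose both transmit on channel $k$, with $i$ operating at $\delta$. By (2), user $j$ operates at no more than $\bar\delta$, so the first two conditions in (6) hold. Since there is no clash, $S_k(s)=S'_k(s)=0$. Neither user got an ACK originally, and neither gets one under $\omega''$. This completes the induction.

In slot $t$, the two users therefore take their original actions, and by (2) they do not both hold $n$. So for almost every pair without a clash, $\omega\in H_{i,n}$ implies $\omega'\notin H_{j,n}$. Fubini's theorem gives (a).

*Proof of (b).* Generate each statistic from an independent uniform variable $V$, setting $L'=V$ on a busy channel and $L'=\beta^{-1}(V)\le V$ on an idle one. Increasing a variable $V$, or turning an idle state into a busy one, decreases no statistic and increases no state. By (6), it creates no clash. Each $B_{i,j,n}$ is thus an increasing event in the independent variables $V$ and $1-S'$.

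Harris's inequality [15] states that increasing events in independent real variables are nonnegatively correlated. Intersections of increasing events are increasing, so (b) follows by induction.

*Proof of (c).* We couple $\omega\sim P_\Theta$ and $\omega'\sim P_{\Theta'}$ one slot at a time. Given the past, the action $(k,\delta)$ of user $i$ under $\omega$ is known. Draw a fresh uniform variable $U$, and assign a class to slot $s$ of each realization:

| Realization | Class | Assigned when |
|---|---|---|
| $\omega$ | $S_k=1,\ L_{i,k}\le\delta$ | $U<\theta_k\beta(\delta)$ |
| $\omega$ | $S_k=0,\ L_{i,k}\le\delta$ | $\theta_k\beta(\delta)\le U<f(\theta_k,\delta)$ |
| $\omega$ | $L_{i,k}>\delta$ | otherwise |
| $\omega'$ | $S'_k=1,\ L'_{j,k}\le\bar\delta$ | $1-U<\theta'_k\beta(\bar\delta)$ |
| $\omega'$ | $S'_k=0,\ L'_{j,k}\le\bar\delta$ | $\theta'_k\beta(\bar\delta)\le1-U<f(\theta'_k,\bar\delta)$ |
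| $\omega'$ | $L'_{j,k}>\bar\delta$ | otherwise |

Then draw the full noise of the two slots independently, each from its own law conditioned on its class. Given the joint past, each slot has the correct law. A clash would require

$$\theta_k\beta(\delta)+f(\theta'_k,\bar\delta)>1\qquad\text{or}\qquad\theta'_k\beta(\bar\delta)+f(\theta_k,\delta)>1,$$

which (4) excludes.

There are finitely many classes in each slot, so the coupling is absolutely continuous with respect to $P_\Theta\times P_{\Theta'}$. By the definition of $B_{i,j,n}$, the set of pairs with $\omega\in H_{i,n}$, no clash, and $\omega'\notin B_{i,j,n}$ is null under the product. It is therefore null under the coupling. Hence $P_{\Theta'}(B_{i,j,n})\ge P_\Theta(H_{i,n})$. ∎

## Appendix B. Proof of Theorem 2

Choose $u\in(0,\zeta)$ so close to $\zeta$ that $\beta(\zeta)+\beta(\bar u)\le1$. Define

$$g=\min_{\bar u\le y\le\zeta}(\beta(y)-y)>0,\qquad\theta^-=\theta^*-\eta/g.$$

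Choose $\eta_0$ so that $\theta^-\ge\theta^*/2$ and $\theta^*+\eta\le(1+\theta^*)/2$ for all $\eta\le\eta_0$. Fix the seed, and let

$$D=\sum_{w=1}^{M+1}\mathbb E_{\Theta^w}\sum_{s\le T}d(s).$$

Fix $t\le T$. For the rest of this proof, let $\Theta,\Theta'$ denote any two of the models $\Theta^w$, possibly equal. We modify the coupling of Appendix A according to the action $(k,\delta)$ of user $i$.

If $\delta>u$, we change nothing. Both left sides of (4) are at most $\beta(\zeta)+\beta(\bar u)\le1$.

If $\delta\le u$, we generate this slot of $\omega'$ with $\theta'_k$ replaced by $\theta''=\min\{\theta'_k,\theta^-\}$. Compare the left sides of (4) with their values when both means equal $\theta^*$. Since $\theta_k\le\theta^*+\eta$, the terms involving $\theta_k$ rise by at most $\eta$. Since $\bar\delta\ge\bar u$, the terms involving $\theta''$ fall by at least $(\eta/g)(\beta(\bar\delta)-\bar\delta)\ge\eta$. Both inequalities therefore hold.

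The modified coupling has no clash and is still absolutely continuous with respect to the product. If $Q$ is the resulting law of $\omega'$, then $Q(B_{i,j,n})\ge P_\Theta(H_{i,n})$.

In a slot where the mean is changed, $\theta_k'\in(\theta^-,\theta^*+\eta]$. The K-L divergence of the modified slot from the original one is at most

$$\frac{(\theta'_k-\theta'')^2}{\theta'_k(1-\theta'_k)}\le C_1\eta^2,\qquad C_1=\frac{4(1+1/g)^2}{\theta^*(1-\theta^*)}.$$

Under $Q$, the law of a slot given the past of $\omega'$ is a mixture of its laws given the joint past. The chain rule, convexity of divergence, and (3) give

$${\rm KL}(Q\,\|\,P_{\Theta'})\le C_1\eta^2\,\mathbb E_\Theta\#\{s<t:\delta_i(s)\le u\}\le\frac{C_2\eta^2D}{\Delta},$$

where $C_2=C_1/(\beta(\zeta)-\beta(u))$.

For any event $B$, the data processing inequality gives ${\rm KL}(Q\|P)\ge Q(B)\log(1/P(B))-\log2$. Hence, if $P_\Theta(H_{i,n})\ge1/(4M)$,

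$$P_{\Theta'}(B_{i,j,n})\ge q:=\exp\bigl(-4M(C_2\eta^2D/\Delta+\log2)\bigr).$$

Now repeat the two cases in the proof of Theorem 1, with $q^M$ as the last term of (5). Since $q^M\le1/2$, every slot is wasteful with probability at least $q^M$ under some $\Theta^w$. Thus $D\ge(\beta(\zeta)-\beta(\delta_0))\Delta Tq^M$, that is,

$$\log D+\frac{4M^2C_2\eta^2}{\Delta}D\ \ge\ \log T-O(1).$$

The $O(1)$ term does not depend on the seed. So $D\ge(1-o(1))\Delta\log T/(4M^2C_2\eta^2)$ uniformly over seeds. Averaging over the seed proves the theorem with $c=1/(4M^2C_2)$. ∎

## Appendix C. Proof of Theorem 4

*A consistent rule exists.* A *conflict* is a pair $\{(\Theta,i),(\Theta',j)\}$ with $i\ne j$ and $\phi_\Theta(i)=\phi_{\Theta'}(j)$. Its two models are distinct, because $\phi_\Theta$ is injective, and they are not confusable. After exchanging the two members if necessary, we can therefore fix $n$, $\delta$, and $\lambda$ with

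$$\theta_n\beta(\delta)>\lambda,\qquad f(\theta'_n,\bar\delta)>1-\lambda.$$

Use the epochs of Sec. IV, and let $r=\lceil A\ell_k\rceil$ for a large constant $A$. Each epoch has three stages, cut off when the epoch ends.

1. The users cycle through all channels $r$ times, with distinct offsets and operating point $\zeta$. Each estimates the model by the $\Theta\in\mathcal P$ for which $\beta(\zeta)\Theta$ is closest to its ACK frequencies. Its receiver computes the same estimate.
2. Each conflict has its own block of $r$ slots. User $i$ attends if its estimate is $\Theta$. It operates at $\delta$ on channel $n$ and passes if it gets more than $\lambda r$ ACKs. User $j$ attends if its estimate is $\Theta'$. It operates at $\bar\delta$ on channel $n$ and passes if it transmits more than $(1-\lambda)r$ times. Everyone else is silent.
3. A user $m$ with estimate $\hat\Theta$ that passed every block it attended operates at $\zeta$ on channel $\phi_{\hat\Theta}(m)$. Other users are silent.

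The first two stages satisfy (2). Two users on the same channel in the third stage would both have passed the same block. This is impossible, since their counts total at most $r$. So the policy is safe.

If all estimates are correct, at most one user attends each block. For large $A$, Hoeffding's inequality shows that all estimates are correct and all attendees pass, except with probability $O(T_k^{-2})$. Epoch $k$ then contributes $O(\ell_k)$ regret, and the total is $O(\log T)$.

*No consistent rule exists.* Fix the seed and a slot $t$. Let $K=|\mathcal P|MN$, $c_0=1$, and $c_{h+1}=c_h^{KM}/(2\cdot M!)$. There are $K$ numbers $P_\Theta(H_{i,n})$, so for some $0\le h\le K$ none lies in $[c_{h+1},c_h)$. Call $(\Theta,i,n)$ *heavy* if $P_\Theta(H_{i,n})\ge c_h$, which is then equivalent to $P_\Theta(H_{i,n})\ge c_{h+1}$.

For $\Theta'\in\mathcal P$, let $G_{\Theta'}$ be the intersection of the events $B_{i,j,n}$ over all heavy $(\Theta,i,n)$ with $\Theta$ confusable with $\Theta'$, and all $j\ne i$. By Lemma 1, $P_{\Theta'}(G_{\Theta'})\ge c_h^{KM}$.

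Suppose that under every $\Theta'$, slot $t$ is wasteful with probability at most $c_h^{KM}/2$. Then each $\Theta'$ has a bijection $\phi_{\Theta'}$ onto its best channels such that, with probability at least $c_{h+1}$, the event $G_{\Theta'}$ occurs and every user $j$ holds $\phi_{\Theta'}(j)$. In particular, every $(\Theta',j,\phi_{\Theta'}(j))$ is heavy.

If $\Theta,\Theta'$ were confusable with $\phi_\Theta(i)=\phi_{\Theta'}(j)=n$ and $i\ne j$, then $G_{\Theta'}\subseteq B_{i,j,n}$. User $j$ would hold $n$ with positive probability on $B_{i,j,n}$, contrary to Lemma 1(a). So $\phi$ is consistent, which contradicts our assumption.

Every slot is therefore wasteful with probability at least $c_{K+1}$ under some member of $\mathcal P$. Applying (3) and summing over $t$ completes the proof. ∎
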